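\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newcommand{\bac}{\setminus}
\newcommand{\seb}{\subseteq}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cG}{{\cal G}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\mainmatter

\title{A Dichotomy for the Decisive Problem in\\
Projection-Closed Classes of Simple and Regular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask which classes of simple games have a polynomial decisive problem.
A projection of a game is obtained by fixing some votes and joining the other players into blocs.
We prove that in every class closed under projections, other than the class of all games,
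decisiveness can be decided in polynomial time from the minimal winning coalitions.
For regular games given only by their shift-minimal winning coalitions the same holds,
provided that the class is closed under signed projections, in which a player may vote opposite to a bloc.
Membership in the class is assumed, not tested.
Both results follow from one theorem on distributive lattices:
if some game on $k$ players is not a projection of the input, then duality can be tested in time $N^{2^{O(k^3)}}$, for inputs of size $N$.
Under the Exponential Time Hypothesis the class of all games is a true exception,
the exponent must grow at least exponentially with $k$, and the signs cannot be omitted in the regular case.
\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} tells us which coalitions of a voting body are able to pass a motion.
It is {\em decisive} if, however the body splits into two camps, exactly one of them wins.
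Recognizing this property from the minimal winning coalitions is the {\em decisive problem}, which is polynomially equivalent to hypergraph duality.
Polym\'eris and Riquelme~\cite{PR13} studied it for simple, regular and weighted games.
They showed that for regular games it becomes at least as hard as for all simple games, once the input lists only the {\em shift-minimal} winning coalitions.
They closed by observing that some restrictions of the universe of games lower the complexity, while others do not.
Here we determine which ones do, among all restrictions that survive the formation of voting blocs, and we treat both ways of giving the input.

The unrestricted problem is now well understood.
Fredman and Khachiyan~\cite{FK96} solved it in quasi-polynomial time, and Elbassioni~\cite{Elb20} extended this to distributive lattices, of which the shift order is one.
Elbassioni, Gajjala and Ray~\cite{EGR26} lowered the time for hypergraphs to $N^{O(\sqrt{\log N/\log\log N})}$.
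By a result of Kobayashi, Kurita and Wasa~\cite{KKW26}, this is optimal under the Exponential Time Hypothesis (ETH).
So polynomial algorithms can only be expected for special classes.
They are known for regular games given by all their minimal winning coalitions~\cite{PS85},
and for hypergraphs of bounded rank, degree or degeneracy~\cite{EG95,EGM03}.
The closest result to ours is due to Mary~\cite{Mar24}, who covers all hypergraphs of bounded VC-dimension.
This last condition is restrictive for voting, since it already fails for simple majority.

We consider the classes that are closed under {\em projections}:
some players commit to vote yes, some commit to vote no, and the rest are joined into blocs that vote as single players.
Weighted games, games of bounded dimension, polynomial threshold games of bounded degree and games of bounded rank all form such classes.
In a {\em signed projection} a player may also commit to vote opposite to a bloc. We prove the following.
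\begin{itemize}
\item In every class closed under projections, except the class of all games, the decisive problem is polynomial in the size of the list of minimal winning coalitions (Theorem~\ref{thm:simple}).
\item For the regular games of every class closed under signed projections, with the same exception, it is polynomial in the size of the list of shift-minimal winning coalitions (Theorem~\ref{thm:regular}).
\item If the class omits a game on $k$ players, the exponent is $2^{O(k^3)}$. Under ETH, for large $k$, it cannot in general be lowered to $2^{k/4}$ (Theorem~\ref{thm:lower}).
\item Under ETH, the second statement is false for unsigned projections (Theorem~\ref{thm:signs}).
\end{itemize}
In the polynomial cases we also generate the maximal, respectively shift-maximal, losing coalitions in incremental polynomial time.
The input is always promised to lie in the class, but no weights or other evidence of this have to be supplied.

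Our search procedure owes much to earlier work.
Branching on frequent elements comes from~\cite{FK96}.
Multiplicative weights, a path that leaves its preferred branch only when forced, and the completion of a partial solution by a few hyperedges all appear in~\cite{EGR26}.
Shattering was brought to dualization in~\cite{Mar24}.
We cut the search off at polynomial size, in any distributive lattice, and prove that it can then fail only on games that have {\em all} small games as projections.

Section 2 fixes the terminology. Section 3 describes the search and the configuration left behind when it fails.
Section 4 extracts every small game from this configuration.
Sections 5 and 6 apply the outcome to simple and to regular games, and Section 7 lists what remains open.

%----------------------------------
\section{Games, ideals and projections}

Logarithms are binary unless written $\ln$, and $[k]:=\{1,\ldots,k\}$.
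To treat inclusion and the shift order together, we work over a finite poset $P$.
An {\em ideal} is a down-closed subset of $P$, and a {\em filter} is an up-closed one.
We write $\dn v$ and $\up v$ for the ideal and the filter generated by $v\in P$.

\begin{definition}
A {\em game over $P$} is a family $\cW$ of ideals, called {\em winning}, such that every ideal containing a winning ideal is winning. The other ideals are {\em losing}.
The {\em dual game} $\cW^*$, over the reversed poset, consists of the complements of the losing ideals.

If $P$ is an unordered set $A$ of {\em players}, then $\Gamma=(A,\cW)$ is a {\em simple game}; the two constant games are allowed.
It is {\em proper} if no coalition wins together with its complement, and {\em decisive} if moreover no coalition loses together with its complement.
Its size is $\kappa(\Gamma):=|A|\cdot|\mu(\cW)|$, where $\mu(\cW)$ is the family of minimal winning coalitions.
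\end{definition}

\begin{definition}
Given a family $\cH$ of ideals and a family $\cK$ of filters:
\begin{itemize}
\item $\nu(\cH)$ is the family of ideals that contain a member of $\cH$.
\item $\tau(\cK)$ is the family of ideals that meet every member of $\cK$.
\item $(\cH,\cK)$ is {\em coherent} if $\nu(\cH)\seb\tau(\cK)$, i.e. if every $T\in\cH$ meets every $E\in\cK$.
\item A {\em gap} of a coherent pair is a member of $\tau(\cK)\bac\nu(\cH)$.
\item A game $\cW$ {\em fits} the pair if $\nu(\cH)\seb\cW\seb\tau(\cK)$.
\end{itemize}
Throughout, $N:=1+|P|+|\cH|+|\cK|$.
\end{definition}

Thus a simple game with $\cH=\mu(\cW)$ is decisive iff $(\cH,\cH)$ is coherent and has no gap.

\begin{definition}
A simple game $F$ on $[k]$ is a {\em projection} of a game $\cW$ over $P$ if there are pairwise disjoint, possibly empty, sets $I_0,I_1,\ldots,I_k\seb P$ such that, for every $Z\seb[k]$,
\[ I(Z):=I_0\cup\bigcup_{z\in Z}I_z \]
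is an ideal, and $I(Z)\in\cW$ iff $Z$ wins in $F$.
We call $I_0$ the {\em base} and $I_1,\ldots,I_k$ the {\em blocs}.
The game $\cW$ is {\em $k$-universal} if every simple game on $[k]$ is a projection of it.
\end{definition}

For simple games these are the monotone projections of~\cite{SV85}.
They combine the subgames, the reduced games and the Rudin--Keisler ordering of~\cite{TZ99}.

\begin{example}
A projection of a weighted game is weighted: add up the weights in each bloc, and subtract the weight of the base from the quota.
The game with minimal winning coalitions $\{1,2\}$ and $\{3,4\}$ is not weighted. So no weighted game is $4$-universal.
\end{example}

\begin{lemma}\label{lem:dual}
If $\cW$ fits $(\cH,\cK)$, then $\cW^*$ fits $(\cK,\cH)$ over the reversed poset, and the gaps of the second pair are the complements of the gaps of the first.
Moreover, $\cW$ is $k$-universal iff $\cW^*$ is.
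\end{lemma}

\begin{proof}
An ideal contains a given set iff its complement misses that set, which gives the first statement.
If $F$ is a projection of $\cW$, then the same blocs with base $P\bac I([k])$ show that $F^*$ is a projection of $\cW^*$.
Finally, taking the dual is an involution. \qed
\end{proof}

%----------------------------------
\section{Searching for a gap}

The following configuration is the only obstacle to our search.

\begin{definition}\label{def:repl}
A set $D\seb P$ is {\em replaceable} in $\cW$ if there are an ideal $X\supseteq D$ and elements $u_Q\notin X$, one for each $Q\seb D$, such that:
\begin{itemize}
\item[(i)] $(X\bac S)\cup U$ is an ideal for all $S\seb D$ and $U\seb\{u_Q;\,Q\seb D\}$;
\item[(ii)] $(X\bac Q)\cup\{u_Q\}$ wins, for every $Q\seb D$;
\item[(iii)] $(X\bac\{v\})\cup\{u_Q;\,v\notin Q\}$ loses, for every $v\in D$.
\end{itemize}
\end{definition}

By (ii) and (iii), the elements $u_Q$ are distinct.

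Fix a coherent pair $(\cH,\cK)$ and an integer $d\geq1$, and put $h:=2d-1$ and $t:=6h$.
To keep all frequencies positive we use the enlarged families
\[ \cH^+:=\cH\cup\{\emptyset\}\cup\{\dn v;\,v\in P\},\qquad \cK^+:=\cK\cup\{\emptyset\}\cup\{\up v;\,v\in P\}, \]
each with at most $N$ members. Gaps always refer to $(\cH,\cK)$.

A node of the {\em search tree} consists of two ideals $B\seb C$ and two sets $R\seb B$ and $R'\seb P\bac C$ of {\em marked} elements.
Each marked $v$ has a positive integer {\em cost} $c(v)$, and the cost of a set is the sum of the costs of its elements.
At the root, $B=R=R'=\emptyset$ and $C=P$.
The node {\em holds} the ideals $Z$ with $B\seb Z\seb C$, and the elements of $C\bac B$ are {\em free}.

A set $T\in\cH^+$ is {\em live} if $T\seb C$, and its {\em weight} is $2^{c(T\cap R)}$.
A set $E\in\cK^+$ is live if $E\cap B=\emptyset$, and its weight is $2^{c(E\cap R')}$.
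Let $\Sigma$ and $\Sigma'$ be the total weights of the live members of $\cH^+$ and of $\cK^+$.
For a free $v$, let $\delta(v)$ and $\delta'(v)$ be the fractions of these totals that come from sets containing $v$.
The added sets ensure that $\Sigma,\Sigma'\geq1$, that $\delta(v)\geq1/\Sigma$ and that $\delta'(v)\geq1/\Sigma'$.

To {\em accept} a free $v$ is to replace $B$ by $B\cup\dn v$; this kills exactly the live members of $\cK^+$ that contain $v$.
To {\em reject} it is to replace $C$ by $C\bac\up v$; this kills exactly the live members of $\cH^+$ that contain $v$.
Every ideal held by the node is held by one of the two results.

A node is a leaf if $B=C$, or $c(R)>t\log N$, or $c(R')>t\log N$.
Otherwise it has two children, given by the first rule that applies.
\begin{enumerate}
\item If some free $v$ has $\delta(v)\leq1/(2t)$, choose such a $v$ that is maximal in $C$.
This is possible because $\delta$ does not increase as one goes up in $P$.
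The {\em default child} rejects $v$.
The {\em marked child} accepts $v$ and adds it to $R$, with $c(v):=\lfloor\log(1/(t\delta(v)))\rfloor$.
\item If some free $v$ has $\delta'(v)\leq1/(2t)$, choose such a $v$ that is minimal in $P\bac B$.
The default child accepts $v$.
The marked child rejects $v$ and adds it to $R'$, with $c(v):=\lfloor\log(1/(t\delta'(v)))\rfloor$.
\item Choose any free $v$. One child accepts it and the other rejects it; neither is marked.
\end{enumerate}

\begin{algorithm}
\caption{FindGap}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A poset $P$, a coherent pair $(\cH,\cK)$ and an integer $d\geq1$.
\ENSURE A gap, or ``None''.
\STATE Build the search tree;
\STATE At each leaf, form the ideal $B\cup(C\bac\bigcup\cE)$ for every $\cE\seb\cK$ with $|\cE|\leq h$;
\STATE At each leaf, form the ideal $B\cup(C\cap\bigcup\cT)$ for every $\cT\seb\cH$ with $|\cT|\leq h$;
\STATE \textbf{If} one of these ideals is a gap, \textbf{then} return it;
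\STATE \textbf{Return} ``None''.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
At every node,
\begin{equation}\label{eq:weight}
\log\Sigma\leq\log N+2c(R)/t \qquad\text{and}\qquad \log\Sigma'\leq\log N+2c(R')/t.
\end{equation}
The tree has at most $N^{26t+27}$ leaves, and Algorithm~\ref{alg} runs in time $N^{O(d)}$.
\end{lemma}

\begin{proof}
In Rule 1 put $p:=2^{-c(v)}$, so that $t\delta(v)\leq p<2t\delta(v)$ and $p\leq1/2$.
Passing to the marked child multiplies $\Sigma$ by at most $1+\delta(v)/p\leq1+1/t$.
So it raises $\log\Sigma$ by at most $2/t\leq2c(v)/t$, and no other step raises $\Sigma$.
Rule 2 is symmetric. This proves (\ref{eq:weight}).

At an inner node we get $\Sigma,\Sigma'\leq N^3$, so every cost is at most $3\log N$.
Hence at a leaf, $a:=c(R)+c(R')\leq(2t+3)\log N$.

Now walk down the tree at random.
In Rules 1 and 2 take the marked child with probability $p=2^{-c(v)}$, and in Rule 3 toss a fair coin.
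Call $-\log$ of the probability of a step its {\em length}, and fix a leaf.
The marked steps on its path have total length $a$.

Each unmarked step multiplies $\Sigma$ or $\Sigma'$ by $1-\epsilon$, where $\epsilon$ is $\delta(v)$ or $\delta'(v)$ respectively.
So it lowers $\log(\Sigma\Sigma')$ by at least $\epsilon$.
Its length is at most $4t\epsilon$: in Rules 1 and 2 because $-\log(1-p)\leq2p$, and in Rule 3 because $\epsilon>1/(2t)$.
The quantity $\log(\Sigma\Sigma')$ starts at no more than $2\log N$, rises by at most $2a/t$ in all, and is never negative.
So the path has length at most
\[ a+4t\,(2\log N+2a/t)=9a+8t\log N\leq(26t+27)\log N. \]
The probabilities of the leaves add up to $1$, which bounds their number.
The depth is at most $|P|$, the weights are integers bounded by $N^{O(1)}$, and each leaf gives at most $2N^h$ ideals to test. \qed
\end{proof}

The next proof is a double sampling argument in the manner of~\cite{VC71}.
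It uses the Sauer--Shelah lemma~\cite{Sau72,She72}:
if a family has more than $\sum_{i<d}\binom hi$ subsets of $[h]$, then there is a $J\seb[h]$ with $|J|=d$ such that every subset of $J$ is the intersection of $J$ with a member of the family.
For $h=2d-1$ this sum is $2^{h-1}$.

\begin{lemma}\label{lem:fail}
Let $\cW$ fit $(\cH,\cK)$. If there is a gap but Algorithm~\ref{alg} returns ``None'', then $\cW$ or $\cW^*$ has a replaceable set of size $d$.
\end{lemma}

\begin{proof}
Descend from the root through nodes that hold a gap, taking a marked child only when the default child holds none.
At the leaf reached we have $B\neq C$, since otherwise Step 2 would find the gap $B$ with $\cE=\emptyset$.
So $c(R)>t\log N$ or $c(R')>t\log N$.
The duality of Lemma~\ref{lem:dual} exchanges the roles of $R$ and $R'$, and of Steps 2 and 3.
It therefore suffices to assume $c(R)>t\log N$ and to find a replaceable set in $\cW$.
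By (\ref{eq:weight}), every $T\in\cH$ with $T\seb C$ satisfies
\begin{equation}\label{eq:sparse}
c(T\cap R)\leq\log\Sigma<3c(R)/t=c(R)/(2h).
\end{equation}

Let $X$ be an inclusion-maximal gap held by the leaf, and let $v\in R$.
When $v$ was marked, it was maximal in an ideal containing $C$.
So $X\bac\{v\}$ is an ideal, and it is held by the default child of that step.
Hence it is not a gap. Since it contains no member of $\cH$, there is an $E_v\in\cK$ with $E_v\cap X=\{v\}$.

For $S\seb R$ with $|S|\leq h$, the ideal $Y_S:=B\cup(C\bac\bigcup_{v\in S}E_v)$ contains $X$.
It was tested in Step 2, so it differs from $X$.
Fix a minimal element $u(S)$ of $Y_S\bac X$. Then
\begin{equation}\label{eq:avoid}
u(S)\notin E_v\quad\text{for all }v\in S.
\end{equation}
The set $X\cup\{u(S)\}$ is an ideal held by the leaf.
By the maximality of $X$ it contains a member of $\cH$; fix one and call it $T(S)$.
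For $v\in S$, the set $T(S)$ meets $E_v$, and by (\ref{eq:avoid}) it can do so only in $v$. Therefore $S\seb T(S)$.

Draw $v_1,\ldots,v_h$ independently from $R$, with probabilities proportional to the costs.
For $I\seb[h]$ put $S_I:=\{v_i;\,i\in I\}$, and call $I$ {\em good} if $\{j;\,v_j\in T(S_I)\}=I$.
The set $T(S_I)$ depends only on the draws indexed by $I$.
By (\ref{eq:sparse}), each other draw falls into it with probability less than $1/(2h)$.
So $I$ is good with probability greater than $1/2$, and some outcome has more than $2^{h-1}$ good sets.
Fix this outcome, and let $J$ be given by the Sauer--Shelah lemma applied to the good sets.

The elements $v_j$ with $j\in J$ are distinct, because any two of them are separated by some $T(S_I)$. Let $D$ be their set.
For $Q\seb D$ choose a good $I$ with $I\cap J=\{j\in J;\,v_j\notin Q\}$, and put $u_Q:=u(S_I)$.
We check Definition~\ref{def:repl}.
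Condition (i) holds because $X\cup U$ is a union of ideals inside $C$, and the elements of $D$ are maximal in $C$.
Condition (ii) holds because $(X\bac Q)\cup\{u_Q\}$ contains $T(S_I)$.
Finally, $v\in D\bac Q$ implies $v\in S_I$. So by (\ref{eq:avoid}) the ideal in (iii) misses $E_v$, and it loses because $\cW\seb\tau(\cK)$. \qed
\end{proof}

%----------------------------------
\section{Universal games}

Definition~\ref{def:repl} leaves open the status of many of the ideals $(X\bac S)\cup U$.
It does not say whether several elements, each able to replace a part of $S$, can together replace all of $S$.
We now show that every way of settling these cases produces every small game.

\begin{lemma}\label{lem:univ}
For every $k\geq2$ there is an explicit integer $d_k=2^{O(k^3)}$ such that every game with a replaceable set of size $d_k$ is $k$-universal.
\end{lemma}

\begin{proof}
Put
\[ m:=2^k,\qquad s:=mk,\qquad \rho:=\lceil2k\ln s\rceil,\qquad r:=s\,m^\rho,\qquad L:=2mk(k+1), \]
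\[ g:=\lceil\log(2r(r+1)L^{2ms})\rceil,\qquad d_k:=r+g. \]
Then $r=2^{O(k^3)}$ and $g=2^{O(k)}$.
Let $D$, $X$ and the $u_Q$ be as in Definition~\ref{def:repl}, with $|D|=d_k$.
For $S\seb D$ and a set $U$ of elements $u_Q$, say that $U$ {\em repairs} $S$ if $(X\bac S)\cup U$ wins.
This property is preserved when $U$ grows or $S$ shrinks.
All sets $I(Z)$ below have this form, so they are ideals by (i).

Suppose that a game $F$ on $[k]$ is not a projection.
By (ii) and (iii) there are both winning and losing ideals, so $F$ is not constant.
List the complements of its maximal losing coalitions as $E_1,\ldots,E_m$, with repetitions.
These sets are nonempty, and $Z$ wins in $F$ iff it meets all of them.

Divide $D$ into $m^\rho$ {\em cells} of size $s$ and a remainder $G$ of size $g$.
Call a subset of $D\bac G$ {\em thin} if it has fewer than $k$ elements in each cell.
Call $U$ {\em rich} if for every thin $S$ it contains some $u_Q$ with $Q\supseteq S$.
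By (ii), a rich set repairs every thin set.

\medskip\noindent{\em Step 1: every rich set repairs some whole cell.}

Fix a rich $U$. Let $S_1,\ldots,S_m$ be disjoint subsets of $D$, none of them repaired by $U$, and let each be divided into $k$ possibly empty parts.
We claim that one can delete one part from each $S_j$ so that $U$ does not repair the union of what remains.

Indeed, map the $k$ parts of $S_j$ onto $E_j$, and let the bloc $I_z$ be the union of all parts mapped to $z$.
Take the base $(X\bac\bigcup_jS_j)\cup U$.
If $Z$ loses in $F$, it misses some $E_j$; then $I(Z)$ misses $S_j$ and loses.
Since $F$ is not a projection, $I(Z)$ must also lose for some $Z$ that wins in $F$.
This $Z$ meets every $E_j$, so $I(Z)$ contains a part of every $S_j$. Deleting these parts proves the claim.

Now assume that $U$ repairs no cell. Start with the $m^\rho$ cells and perform $\rho$ rounds.
In each round, arrange the current sets in groups of $m$, and use the claim to merge each group into one set that $U$ does not repair.
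Choose the $k$ parts of each set so that its intersection with every cell is divided as evenly as possible.
An intersection of size $x\geq k$ then shrinks to at most $x-\lfloor x/k\rfloor\leq x(1-1/(2k))$.
Since $s\,e^{-\rho/(2k)}\leq1<k$, the one set left at the end is thin.
This contradicts the richness of $U$.

\medskip\noindent{\em Step 2: a sparse random set repairs a fixed cell.}

Let the {\em pool} consist of the elements $u_{S\cup G'}$ with $S$ thin and $G'\seb G$.
Choose each of them independently with probability $p_0:=(r+1)2^{-g}$.
There are at most $2^r$ thin sets, and each accounts for $2^g$ elements of the pool.
So the chosen set is rich with probability at least $1-2^re^{-(r+1)}\geq1/2$.
By Step 1 there is a cell $S_0$ that it repairs with probability at least $1/(2r)$.

The {\em type} of an element $u_Q$ of the pool is $Q\cap S_0$, a set of fewer than $k$ elements.
For a family $\cT$ of types, let $w(\cT,p)$ be the probability that $S_0$ is repaired when each element of the pool with type in $\cT$ is chosen independently with probability $p$.
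Taking the union of $\ell$ independent samples, as in~\cite{BT87}, gives
\begin{equation}\label{eq:boost}
1-w(\cT,\ell p)\leq(1-w(\cT,p))^\ell\qquad\text{whenever }\ell p\leq1.
\end{equation}
In particular, $w(\cT,2rp_0)\geq1/2$ for the family $\cT$ of all types.

\medskip\noindent{\em Step 3: if $w(\cT,p)\geq1/2$ and $Lp\leq1$, then for every division of $\cT$ into $\cT_1,\ldots,\cT_m$ there is a $j$ with $w(\cT\bac\cT_j,Lp)\geq1/2$.}

Put $q:=(k+1)p$. Take the base $X\bac S_0$, and form the blocs at random.
Independently of the others, an element of the pool with type in $\cT_j$ joins at most one bloc:
it joins $I_z$ with probability $q$ for each $z\in E_j$, and otherwise it joins none.

If $Z$ wins in $F$, then $I(Z)$ contains each element with type in $\cT$ independently, with probability at least $q$.
By (\ref{eq:boost}), $I(Z)$ loses with probability at most $2^{-(k+1)}$.
So with probability at least $1/2$, $I(Z)$ wins for all such $Z$ at once.
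In that event $I(Z)$ also wins for some $Z$ that loses in $F$, because $F$ is not a projection.
Hence $I([k]\bac E_j)$ wins for some $j$.

It follows that for some fixed $j$, the ideal $I([k]\bac E_j)$ wins with probability at least $1/(2m)$.
It contains no element with type in $\cT_j$, and it contains those with type in $\cT\bac\cT_j$ independently, with probabilities at most $kq$.
Thus $w(\cT\bac\cT_j,kq)\geq1/(2m)$, and (\ref{eq:boost}) with $\ell=2m$ completes Step 3.

\medskip
Start with the family of all types, which has at most $2^s$ members, and with $p=2rp_0$.
Apply Step 3 repeatedly, with divisions that are as even as possible.
As long as $|\cT|\geq m$, each application multiplies $|\cT|$ by at most $1-1/(2m)$.
So at most $2ms$ applications are needed, and the choice of $g$ keeps $p\leq1$ throughout.
We reach a family with $|\cT|<m$ and $w(\cT,p)\geq1/2$.
But its types cover fewer than $mk=s$ elements, so some $v\in S_0$ lies in none of them.
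By (iii), $w(\cT,p)=0$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\geq2$. There are deterministic algorithms for the following tasks, over any given poset $P$.
\begin{enumerate}
\item Given a coherent pair $(\cH,\cK)$ that is fitted by some game which is not $k$-universal, find a gap or decide that there is none, in time $N^{2^{O(k^3)}}$.
\item Given $\cH$ such that $\nu(\cH)$ is not $k$-universal, list the maximal losing ideals of $\nu(\cH)$.
After $i$ of them have been listed, the next one, or the end of the list, is found in time $(2+|P|+|\cH|+i)^{2^{O(k^3)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), run Algorithm~\ref{alg} with $d=d_k$.
By Lemmas~\ref{lem:dual} and~\ref{lem:univ}, neither the fitting game nor its dual has a replaceable set of size $d_k$.
So Lemma~\ref{lem:fail} gives the correctness, and Lemma~\ref{lem:size} gives the time.

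Statement (2) follows in the usual way~\cite{BI95}.
Let $\cK$ consist of the complements of the ideals listed so far.
Then $\nu(\cH)$ fits $(\cH,\cK)$, and a gap is a losing ideal contained in no listed one.
Find a gap by (1), and enlarge it one element at a time to a maximal losing ideal. \qed
\end{proof}

%----------------------------------
\section{Decisiveness in classes of simple games}

We first show that the exponent in Theorem~\ref{thm:main} has to be exponential in $k$.
We use ETH in the form given by the sparsification lemma~\cite{IPZ01}:
there is an $\alpha>0$ such that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $O(2^{\alpha\ell})$.
That 3-SAT has a subexponential reduction to non-duality is the discovery of~\cite{KKW26}.
We write out such a reduction because we need to count the projections of its output; this count is what we add.

\begin{theorem}\label{thm:lower}
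Assume ETH. For every sufficiently large $k$ there is a simple game $F_k$ on $k$ players such that no algorithm decides decisiveness in time $O(\kappa(\Gamma)^{2^{k/4}})$ for all simple games $\Gamma$ of which $F_k$ is not a projection.
\end{theorem}

\begin{proof}
Put $b:=\lfloor2^{k/3}\rfloor\geq3$, a constant.
Divide the $\ell$ clauses of a formula into $b^2$ groups of at most $\lceil\ell/b^2\rceil$ clauses.
We may assume that each group is satisfiable.
The players in $A$ are the pairs $(i,\sigma)$, where $\sigma$ is a satisfying assignment to the variables of group $i$.
Two players {\em disagree} if they give different values to some variable.

Put two variables in the same {\em segment} if they occur in the same groups. There are at most $2^{b^2}$ segments.
For a segment with $x$ variables, encode its assignments injectively as polynomials of degree less than $b$ over the field with $2^{\lceil x/b\rceil+\lceil2\log b\rceil}$ elements.
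Fix $b^2$ distinct points of this field, and call the value at the $i$-th point the {\em $i$-th digest} of the assignment.
Two different assignments to a segment have the same $i$-th digest for at most $b-1$ indices $i$.

For each $i\in[b^2]$ and each vector $y$ having one field element per segment, let $\cK$ contain the following set:
all players of group $i$, together with all players that assign some segment and whose $i$-th digest on it differs from the entry of $y$.
Let $\cG_i$ be the family of coalitions that contain a player of group $i$, or two players with different $i$-th digests on a common segment.
A coalition meets all the sets with index $i$ iff it is in $\cG_i$. So $\tau(\cK)=\bigcap_{i\in[b^2]}\cG_i$.

Let $\cH$ consist of the members of $\tau(\cK)$ with at most $2b$ players, and let $\cG_0$ be the family of coalitions that contain a disagreeing pair.
Such a pair lies in all but at most $b-1$ of the $\cG_i$, and membership in each remaining $\cG_i$ is witnessed by at most two players.
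So $\tau(\cK)\cap\cG_0\seb\nu(\cH)$.
A coalition outside $\cG_0$ lies in $\tau(\cK)$ iff it has a player of each of the $b^2>2b$ groups.
Therefore $\nu(\cH)=\tau(\cK)\cap\cG_0$, and $(\cH,\cK)$ has a gap iff the formula is satisfiable.

Following a standard construction~\cite{EG95}, add two players $e,f$, and let $\Gamma$ be generated by $\{e,f\}$, the sets $T\cup\{e\}$ with $T\in\cH$, and the sets $E\cup\{f\}$ with $E\in\cK$.
This game is proper. Two complementary coalitions both lose iff they are $Z\cup\{e\}$ and $(A\bac Z)\cup\{f\}$ for a gap $Z$.
So $\Gamma$ is decisive iff the formula is unsatisfiable.

Up to factors depending only on $b$, we have $|A|\leq2^{3\ell/b^2}$, $|\cH|\leq2^{6\ell/b}$ and $|\cK|\leq2^{3\ell/b}$.
Hence $\kappa(\Gamma)=O(2^{7\ell/b})$, and $\Gamma$ can be built in time $O(2^{\beta\ell/b})$ for an absolute constant $\beta$.
For large $k$, both $\beta/b$ and $7\cdot2^{k/4}/b$ are smaller than $\alpha$.
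So the stated running time on these games would contradict ETH.

It remains to find a game $F_k$ that is a projection of none of them.
Each $\cG_i$, including $\cG_0$, is generated by coalitions of at most two players, and so is each of its projections.
There are at most $2^{k^2}$ such games on $[k]$.
A projection of $\nu(\cH)$ is an intersection of $b^2+1$ of them.
Since $\nu(\cK)$ is the dual of $\tau(\cK)$, a projection of $\nu(\cK)$ is the dual of an intersection of $b^2$ of them.
A projection of $\Gamma$ is determined by one projection of each kind and by the places given to $e$ and $f$.
So, over all formulas, at most $(k+2)^2\,2^{(2b^2+1)k^2}$ games on $[k]$ occur as projections.
For large $k$ this is less than $2^{\binom{k}{\lfloor k/2\rfloor}}$, which is a lower bound on the number of simple games on $[k]$. \qed
\end{proof}

\begin{theorem}\label{thm:simple}
Let $\cC$ be a class of simple games closed under projections, with games given by their minimal winning coalitions.
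\begin{enumerate}
\item If $\cC$ is not the class of all simple games, then decisiveness of $\Gamma\in\cC$ can be decided in time polynomial in $\kappa(\Gamma)$,
and its maximal losing coalitions can be listed in incremental polynomial time.
\item If $\cC$ is the class of all simple games, then neither is possible, assuming ETH.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take a game outside $\cC$. After adding null players if necessary, it has $k\geq2$ players, and then no member of $\cC$ is $k$-universal.
With $\cH:=\mu(\cW)$, test whether $(\cH,\cH)$ is coherent.
If it is, then $\cW$ fits it, and Theorem~\ref{thm:main}(1) decides whether there is a gap.
The listing is Theorem~\ref{thm:main}(2).

Statement (2) is due to~\cite{KKW26}, and it also follows from Theorem~\ref{thm:lower}.
Note that a listing algorithm would decide decisiveness:
stop it after at most $|\cH|+1$ outputs, and compare their complements with $\cH$. \qed
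\end{proof}

%----------------------------------
\section{Regular games given by shift-minimal coalitions}

Let $A=\{n,\ldots,1\}$, where a larger number denotes a stronger player. We recall the notions of~\cite[Section 5]{PR13}.

\begin{definition}
For $X\seb A$ let $X[a]:=|\{b\in X;\,b\geq a\}|$.
The {\em shift order} is given by $X\seb'Z$ iff $X[a]\leq Z[a]$ for all $a\in A$.
A simple game $\Gamma=(A,\cW)$ is {\em regular} if $\cW$ is up-closed in this order.
Its {\em shift-minimal} winning coalitions form the family $\mu'(\cW)$, and $\kappa'(\Gamma):=|A|\cdot|\mu'(\cW)|$.
\end{definition}

The size $\kappa'$ can be exponentially smaller than $\kappa$, as it is for simple majority.
A shift brings one player in and sends another out, which leads to the following notion.

\begin{definition}
Give each player of a simple game $\Gamma$ one of the labels $0$, $1$, $z$ or $\bar z$, with $z\in[k]$.
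For $Z\seb[k]$, form the coalition of the players labelled $1$, labelled $z$ with $z\in Z$, or labelled $\bar z$ with $z\notin Z$.
A simple game $F$ on $[k]$ is a {\em signed projection} of $\Gamma$ if, for some labelling, this coalition wins exactly when $Z$ wins in $F$.
\end{definition}

\begin{lemma}\label{lem:shift}
There are a poset $P_n$ with $n(n+1)/2$ elements and an order isomorphism $\iota$ from the shift order to the ideals of $P_n$, computable in polynomial time in both directions.
For a regular game $\Gamma=(A,\cW)$, every projection of the game $\iota(\cW)$ over $P_n$ is a signed projection of $\Gamma$.
\end{lemma}

\begin{proof}
The first statement is classical. Let $P_n:=\{(a,j);\,a\in A,\ 1\leq j\leq n-a+1\}$, with the order generated by $(a-1,j)<(a,j)$ and $(a+1,j-1)<(a,j)$.
Put $\iota(X):=\{(a,j);\,j\leq X[a]\}$.
Both the coalitions and the ideals correspond to the integer sequences with $X[n+1]=0$ and $X[a]-X[a+1]\in\{0,1\}$, and both orders are the termwise order of these sequences.

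Now take a projection of $\iota(\cW)$, and let $X_Z:=\iota^{-1}(I(Z))$.
The number $X_Z[a]$ counts the elements of $I(Z)$ with first coordinate $a$.
Since the base and the blocs are disjoint, it is an affine function of the incidence vector of $Z$.
So is $X_Z[a]-X_Z[a+1]$, which tells whether $a\in X_Z$.
An affine function from $\{0,1\}^k$ to $\{0,1\}$ is a constant, a coordinate, or one minus a coordinate. This gives the label of $a$. \qed
\end{proof}

We shall use the following result of~\cite[Lemmas 5 and 6, Theorem 3]{PR13}.
Let $T(X):=\{2a;\,a\in X\}\cup\{2a-1;\,a\in A\bac X\}$.
From the minimal winning coalitions of a simple game $\Gamma$ on $A$, one can compute in polynomial time the shift-minimal winning coalitions of a regular game $\Gamma'$ on $2n$ players,
such that $T(X)$ wins in $\Gamma'$ iff $X$ wins in $\Gamma$, and $\Gamma'$ is decisive iff $\Gamma$ is.

\begin{theorem}\label{thm:regular}
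Let $\cC$ be a class of simple games closed under signed projections, and let its regular members be given by their shift-minimal winning coalitions.
\begin{enumerate}
\item If $\cC$ is not the class of all simple games, then decisiveness of a regular $\Gamma\in\cC$ can be decided in time polynomial in $\kappa'(\Gamma)$,
and its shift-maximal losing coalitions can be listed in incremental polynomial time.
\item If $\cC$ is the class of all simple games, then neither is possible, assuming ETH.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $\cC$ omit a game on $k\geq2$ players. By Lemma~\ref{lem:shift}, $\iota(\cW)$ is not $k$-universal. Put
\[ \cH:=\{\iota(X);\,X\in\mu'(\cW)\},\qquad \cK:=\{P_n\bac\iota(A\bac X);\,X\in\mu'(\cW)\}. \]
Then $\nu(\cH)=\iota(\cW)$. Since complementation reverses the shift order, $\iota(Z)\in\tau(\cK)$ iff $A\bac Z$ loses.
So $\Gamma$ is decisive iff $(\cH,\cK)$ is coherent and has no gap, and both assertions follow from Theorem~\ref{thm:main}.

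For (2), combine Theorem~\ref{thm:simple}(2) with the reduction just recalled.
As before, a listing algorithm would decide decisiveness, because $\Gamma$ is decisive iff its shift-maximal losing coalitions are the complements of the members of $\mu'(\cW)$. \qed
\end{proof}

The preprint~\cite{KKZ12} announces an output-polynomial listing for all regular games.
As noted in~\cite{PR13}, such an algorithm would make hypergraph duality polynomial, so by~\cite{KKW26} it would refute ETH. We do not use it.

\begin{corollary}
Fix integers $b$ and $e$. The conclusions of Theorems~\ref{thm:simple}(1) and~\ref{thm:regular}(1) hold for:
\begin{enumerate}
\item the simple games that can be defined by a Boolean combination of $b$ polynomial inequalities of degree at most $e$ in the votes; these include the games of dimension at most $b$, i.e. the intersections of $b$ weighted games;
\item the {\em 2-trade robust} games, in which the incidence vectors of two winning coalitions never have the same sum as those of two losing ones.
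\end{enumerate}
The inequalities in (1) need not be part of the input.
\end{corollary}

\begin{proof}
A signed projection is an affine substitution, so both classes are closed under it.
The first class omits some game by counting.
On $k$ players, one inequality is determined by a sign pattern of $2^k$ hyperplanes in dimension at most $(k+1)^e$.
So the class has $2^{O(k^{e+1})}$ games on $[k]$, which for large $k$ is less than $2^{\binom{k}{\lfloor k/2\rfloor}}$.
The second class omits the game generated by $\{1,2\}$ and $\{3,4\}$. \qed
\end{proof}

For the second class, the statement about $\kappa$ already follows from~\cite{PS85}; the point here is the statement about $\kappa'$.
Finally, we show that the two measures really need different closure conditions.

\begin{definition}
A simple game is a {\em tie-breaking game} if there are a real quota $q$ and weights $p(a)\geq0$, zero only for null players,
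such that every coalition with $p(Z)>q$ wins and every coalition with $p(Z)<q$ loses.
\end{definition}

\begin{theorem}\label{thm:signs}
The class of tie-breaking games is closed under projections and is not the class of all games, so its decisive problem is polynomial in $\kappa$.
Assuming ETH, the decisive problem for its regular members is not polynomial in $\kappa'$.
\end{theorem}

\begin{proof}
To project, add up the weights in each bloc and subtract the weight of the base from the quota.
A bloc of weight zero consists of null players, so it is null.
The game generated by three disjoint pairs on six players is not in the class:
its pairs give $p(A)\geq3q$, while two complementary losing triples give $0<p(A)\leq2q$.
So Theorem~\ref{thm:simple}(1) applies.

Given a simple game $\Gamma$ on $n\geq1$ players, take the regular game $\Gamma'$ recalled above.
Let $Z$ win in $\Gamma''$ if $|Z|>n$, or if $|Z|\geq n$ and $Z$ wins in $\Gamma'$.
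This is a regular tie-breaking game, with unit weights and quota $n$.
We have $|Z|\geq j$ iff $\{j,\ldots,1\}\seb'Z$.
So in the shift order $\Gamma''$ is generated by $\{n+1,\ldots,1\}$ and by the joins of $\{n,\ldots,1\}$ with the shift-minimal winning coalitions of $\Gamma'$.
By Lemma~\ref{lem:shift}, these can be computed in polynomial time.

If $\Gamma$ is decisive, then so are $\Gamma'$ and $\Gamma''$.
Conversely, $T(X)$ and $T(A\bac X)$ are complementary coalitions of $n$ players, so if $\Gamma''$ is decisive then so is $\Gamma$.
Now apply Theorem~\ref{thm:simple}(2). \qed
\end{proof}

%----------------------------------
\section{Conclusions}

Polym\'eris and Riquelme transferred the difficulty of the decisive problem to regular games by writing every simple game as a signed projection of a regular one.
Theorem~\ref{thm:regular} is a converse: a class of regular games can fail to be polynomial in $\kappa'$ only if every simple game is a signed projection of one of its members.
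Theorem~\ref{thm:simple} says the same for simple games, $\kappa$ and unsigned projections.
So any nontrivial property of voting rules that is inherited by projections makes decisiveness tractable, whether or not it has anything to do with weights.

Two questions remain.
The first is the growth of the exponent, which under ETH lies between $2^{\Omega(k)}$ and $2^{O(k^3)}$; the loss occurs in Step 1 of Lemma~\ref{lem:univ}.
The second concerns classes that are closed under fixing votes, but not under forming blocs.
The games with pairwise disjoint minimal winning coalitions form such a class.
They have every game as a projection, and yet their decisive problem is trivial.
We do not know whether every class of this kind, other than the class of all games, has a polynomial decisive problem.

%----------------------------------
\begin{thebibliography}{99}

\bibitem{BI95} J.C. Bioch, T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. {\em Information and Computation} 123 (1995) 50--63.

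\bibitem{BT87} B. Bollob\'as, A. Thomason. Threshold functions. {\em Combinatorica} 7 (1987) 35--38.

\bibitem{EG95} T. Eiter, G. Gottlob. Identifying the minimal transversals of a hypergraph and related problems. {\em SIAM Journal on Computing} 24 (1995) 1278--1304.

\bibitem{EGM03} T. Eiter, G. Gottlob, K. Makino. New results on monotone dualization and generating hypergraph transversals. {\em SIAM Journal on Computing} 32 (2003) 514--537.

\bibitem{Elb20} K. Elbassioni. On dualization over distributive lattices. arXiv:2006.15337, 2020.

\bibitem{EGR26} K. Elbassioni, R. Gajjala, S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

\bibitem{FK96} M.L. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. {\em Journal of Algorithms} 21 (1996) 618--628.

\bibitem{IPZ01} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? {\em Journal of Computer and System Sciences} 63 (2001) 512--530.

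\bibitem{KKZ12} B. de Keijzer, T.B. Klos, Y. Zhang. Solving weighted voting game design problems optimally: representations, synthesis, and enumeration. arXiv:1204.5213, 2012.

\bibitem{KKW26} Y. Kobayashi, K. Kurita, K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

\bibitem{Mar24} A. Mary. Enumeration of minimal transversals of hypergraphs of bounded VC-dimension. arXiv:2407.00694, 2024.

\bibitem{PS85} U.N. Peled, B. Simeone. Polynomial-time algorithms for regular set-covering and threshold synthesis. {\em Discrete Applied Mathematics} 12 (1985) 57--69.

\bibitem{PR13} A. Polym\'eris, F. Riquelme. On the complexity of the decisive problem in simple, regular and weighted games. arXiv preprint, March 2013.

\bibitem{Sau72} N. Sauer. On the density of families of sets. {\em Journal of Combinatorial Theory, Series A} 13 (1972) 145--147.

\bibitem{She72} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. {\em Pacific Journal of Mathematics} 41 (1972) 247--261.

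\bibitem{SV85} S. Skyum, L.G. Valiant. A complexity theory based on Boolean algebra. {\em Journal of the ACM} 32 (1985) 484--502.

\bibitem{TZ99} A.D. Taylor, W.S. Zwicker. {\em Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\bibitem{VC71} V.N. Vapnik, A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\em Theory of Probability and its Applications} 16 (1971) 264--280.

\end{thebibliography}

\end{document}
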